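# SIZES OF SUBCLASS FAMILIES: A TRADE-OFF BETWEEN POSITIVE AND NEGATIVE SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract**—The number of subclasses determined by $n$ positive and $m=n^{\mu}$ negative samples in $\mathbf R^d$ is shown to be at most $n^{2d\mu/(\mu+1)}$, up to a polylogarithmic factor, for fixed $d$. For every $\mu>1$, this lowers the exponents of both the bound $n^{2d}$ of Kudo, Yanagi and Shimbo and the bound $O(m^d)$ known for maximal empty boxes. The new exponent is optimal whenever $\mu+1$ is a divisor of $2d$ between $2$ and $d$. The worst case over all $m$ has order exactly $n^{2d-2}$, and for $d\le3$ the exponent is found for every $m$. The same exponents govern the number of iterations that the randomized subclass method needs under the PAC criterion.

Subclass method; Hyper-rectangles; Maximal empty boxes; Entropy; Randomized algorithm; PAC learning

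## 1. INTRODUCTION

A class region in a feature space can be approximated by hyper-rectangles which contain samples of the class and avoid all other samples. The maximal sets of samples that can be enclosed in this way are called *subclasses*. Kudo, Yanagi and Shimbo [1] gave a randomized algorithm for finding them. They proved that $n$ positive samples in $\mathbf R^d$ have at most $\binom{n}{\min\{2d,\lfloor n/2\rfloor\}}$ subclasses, and deduced that $\varepsilon^{-1}(n^{2d}\ln2+\ln(1/\delta))$ iterations meet a criterion of PAC learning. Their principal open problem was to lower the bound on the number of subclasses.

A second bound comes from computational geometry. The largest number of maximal empty boxes among $m$ points has order $m^d$ [2–5]. Each subclass is cut out by a maximal box containing no negative sample, so $m$ negative samples allow only $O(m^d)$ subclasses. To our knowledge, the minimum of these two bounds is the best previous estimate. Each of them uses only one of the two sample sizes.

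This paper gives a bound which uses both. Apart from a polylogarithmic factor, the number of subclasses is at most

$$n^{2d\mu/(\mu+1)},\qquad\text{where } m=n^\mu .$$

For example, when $m=n^2$, both earlier bounds have order $n^{2d}$. The new exponent is $4d/3$, and it is optimal if $3$ divides $d$. We also find the exact order when $m$ is unrestricted, settle the case $d=3$ up to a logarithmic factor, and show that the randomized algorithm really needs the corresponding numbers of iterations.

## 2. SUBCLASS PROBLEMS

Let $\mathrm{Rect}(X)$ be the smallest closed axis-parallel hyper-rectangle containing $X$. Let $S^+,S^-\subseteq\mathbf R^d$ be disjoint finite sets of positive and negative samples, with $S^+\neq\emptyset$. A set $X\subseteq S^+$ is *exclusive* if $\mathrm{Rect}(X)\cap S^-=\emptyset$. A *subclass* is a maximal exclusive set, and $\Omega$ denotes the family of all subclasses.

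**Definition.** For $n,m,d\ge2$, let $F_d(n,m)$ be the maximum of $|\Omega|$ over all instances with $|S^+|\le n$ and $|S^-|\le m$.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on the dimension, and $f\asymp g$ if $f\lesssim g\lesssim f$. The symbol $\log$ has base 2, $\mathbf N$ includes 0, and vectors are compared coordinatewise. The unit vectors are $e_1,e_2,\dots$.

For a finite set $U\subseteq\mathbf N^D$, a vector $z\in\mathbf N^D$ is *free* if no $u\in U$ satisfies $u\le z$. A maximal free vector is a *corner* of $U$. We pass from subclasses to corners by the standard doubling of the dimension (see, for example, [6]).

**Proposition 1.** For every instance there is a set $U\subseteq\{0,\dots,n\}^{2d}$ with $|U|\le m+2d$ which has at least $|\Omega|$ corners.

*Proof.* On each axis $a$, choose values $t_{a,1}<\dots<t_{a,n}$ which include the $a$th coordinates of all positive samples. For $z\in\{0,\dots,n-1\}^{2d}$, consider the possibly empty box

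$$B(z)=\prod_{a=1}^d[\,t_{a,n-z_{d+a}},\ t_{a,1+z_a}\,].$$

For $y\in S^-$, put $u_a(y)=|\{k:t_{a,k}<y_a\}|$ and $u_{d+a}(y)=|\{k:t_{a,k}>y_a\}|$. Then $y\in B(z)$ if and only if $u(y)\le z$. Let $U$ consist of the vectors $u(y)$ and $ne_1,\dots,ne_{2d}$. The free vectors are exactly those $z\in\{0,\dots,n-1\}^{2d}$ for which $B(z)$ avoids $S^-$.

For a subclass $X$, write $\mathrm{Rect}(X)=B(z')$ and choose a corner $z\ge z'$. The set $B(z)\cap S^+$ is exclusive and contains $X$, so it equals $X$. Hence different subclasses receive different corners. □

## 3. SIZES OF SUBCLASS FAMILIES

We count corners by reading their binary digits in a bounded number of stages. A covering theorem lets us choose the stages so that, within each one, the digits read from any coordinate can be recovered from the other digits read so far. An entropy inequality then turns this redundancy into a bound.

### 3.1. *Preliminaries*

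Corners are the exponent vectors of the socle monomials modulo the monomial ideal generated by $U$. Thus Theorem 6.3 of [7] gives the following.

**Theorem 1 (Bayer, Peeva, Sturmfels).** A set of $M\ge1$ vectors in $\mathbf N^D$ has $\lesssim M^{\lfloor D/2\rfloor}$ corners.

With Proposition 1, this recovers $F_d(n,m)\lesssim m^d$.

Next, let $J$ be a nonempty finite set and $\Delta=\{\lambda\in\mathbf R^J:\lambda\ge0,\ \sum_j\lambda_j=1\}$. We use the following covering theorem [8].

**Theorem 2 (Gale).** Let $K_{ij}\subseteq\Delta$ $(i,j\in J)$ be closed sets. Suppose that for each $i\in J$ and $\lambda\in\Delta$ there is a $j$ with $\lambda_j>0$ and $\lambda\in K_{ij}$. Then $\bigcap_iK_{i,\pi(i)}\ne\emptyset$ for some permutation $\pi$ of $J$.

We need its dual form, which is Su's rental harmony theorem [9]. The cyclic shift in the proof appears in [10].

**Corollary 1.** Let $C_{ij}\subseteq\Delta$ be closed sets such that $\bigcup_jC_{ij}=\Delta$ for each $i$, and $C_{ij}$ contains every $\lambda$ with $\lambda_j=0$. Then $\bigcap_iC_{i,\pi(i)}\ne\emptyset$ for some permutation $\pi$.

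*Proof.* Let $\tau$ permute $J$ in a single cycle, and put $K_{i,\tau(j)}=C_{ij}$. If $\lambda$ has no zero coordinate, the hypothesis of Theorem 2 holds at $\lambda$ by the covering condition. Otherwise $\lambda_j=0<\lambda_{\tau(j)}$ for some $j$, and then $\lambda\in K_{i,\tau(j)}$. So Theorem 2 applies. □

The next proposition is a weighted version of the greedy rate bound for locally repairable codes [11,12]; codes with unequal localities are treated in [13]. Here $H$ is Shannon entropy in bits, all random variables take finitely many values, and $Y_S=(Y_j)_{j\in S}$.

**Proposition 2.** Let $W$ and $Y_j$ $(j\in V)$ be random variables with $H(Y_j)\le v_j$, where $v_j>0$. Suppose that each $j\in V$ belongs to a set $R_j\subseteq V$ such that $Y_j$ is a function of $W$ and $Y_{R_j\setminus\{j\}}$. Then, for $0\le\theta\le1$,

$$H(Y_V\mid W)\le\theta^2\sum_{j\in V}v_j+(1-\theta)^2\sum_{j\in V}H(Y_{R_j}\mid W).$$

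*Proof.* Put $c_j=H(Y_{R_j}\mid W)$. We expose the variables in groups. Among the unexposed indices, choose $j$ with the least ratio $\rho=c_j/v_j$, and expose the set $S$ of all unexposed members of $R_j$. Note that $j\in S$.

Let $g$ be the entropy of $Y_S$ given $W$ and the variables exposed earlier, and let $v(S)=\sum_{k\in S}v_k$. Then $g\le c_j=\rho v_j$. Since $Y_j$ is recovered from $W$ and the rest of $R_j$, we also have $g\le v(S)-v_j$. Adding $\rho$ times the second inequality to the first gives $(1+\rho)g\le\rho\,v(S)$. Moreover,

$$(1+\rho)\bigl(\theta^2+(1-\theta)^2\rho\bigr)-\rho=\bigl(\theta-(1-\theta)\rho\bigr)^2\ge0 .$$

By the choice of $j$, we have $\rho v_k\le c_k$ for $k\in S$. Therefore

$$g\le\bigl(\theta^2+(1-\theta)^2\rho\bigr)v(S)\le\theta^2v(S)+(1-\theta)^2\sum_{k\in S}c_k .$$

The successive sets $S$ partition $V$, and the chain rule completes the proof. □

### 3.2. *Reading a corner in stages*

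Fix $U\subseteq\{0,\dots,2^\ell-1\}^D$, where $\ell\ge1$, and a corner $z$. Since $z+e_i$ is not free, we can choose for each $i$ a *blocker* $u^i\in U$ with

$$u^i_i=z_i+1,\qquad u^i_j\le z_j\quad(j\ne i).\tag{1}$$

In particular, each $z_j$ can be written with $\ell$ binary digits. For $0\le r\le\ell$, let

$$[x]_r=2^{\ell-r}\lfloor x/2^{\ell-r}\rfloor ,$$

which keeps the first $r$ digits of $x$ and sets the others to zero. Put $r_{ii}=\ell$. For $j\ne i$, let $r_{ij}$ be the least $r$ with $[z_j]_r\ge u^i_j$.

**Proposition 3.** The first $r_{ij}$ digits of $z_j$ are determined by $u^i$ and $r_{ij}$.

*Proof.* This is trivial if $r_{ij}=0$, and follows from (1) if $j=i$. Otherwise, with $r=r_{ij}$,

$$[z_j]_r-2^{\ell-r}\le[z_j]_{r-1}<u^i_j\le[z_j]_r .$$

So $[z_j]_r$ is the least multiple of $2^{\ell-r}$ which is at least $u^i_j$. □

Suppose that the first $p_j$ digits of each $z_j$ have been read, and that $J=\{j:p_j<\ell\}$ is not empty. For $1\le i\le D$, put

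$$A_i=\{j:p_j<r_{ij}\}.$$

Then $A_i\subseteq J$, and $i\in A_i$ whenever $i\in J$. For $j\in J$, let $b_j$ be the least of $r_{1j},\dots,r_{Dj}$ which exceeds $p_j$. For $j\notin J$, let $b_j=\ell$. The next stage will advance from $p$ to an integer vector $q$ with $p\le q\le b$. Every such $q$ satisfies

$$q_j\le r_{ij}\qquad\text{for all } i \text{ and all } j\in A_i.\tag{2}$$

For such a $q$, for $i\in J$ and for $E\subseteq A_i$, define a vector $w(i,q,E)\in\mathbf N^D$ by

$$w_k(i,q,E)=\begin{cases}[z_k]_{p_k}&k\notin A_i,\\ [z_k]_{q_k}&k\in A_i\setminus E,\\ [z_k]_{q_k}+2^{\ell-q_k}&k\in E.\end{cases}$$

We say that $i$ *fixes* $j$ *at* $q$ if $j\in A_i$ and there is a *witness* $E\subseteq A_i\setminus\{j\}$ such that $w(i,q,E)$ is free and $w(i,q,E\cup\{j\})$ is not. Below, $\mathbf 1=(1,\dots,1)$.

**Proposition 4.** There are an integer vector $q$ with $p\le q\le b$ and a permutation $j\mapsto i(j)$ of $J$ with the following properties.

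(a) $q_j=b_j$ for some $j\in J$.

(b) If $q_j>p_j$, then $i(j)$ fixes $j$ at some integer vector $q'\ge p$ with $q-\mathbf 1\le q'\le q$. The vector $q'$ may depend on $j$.

*Proof.* First, each $i\in J$ fixes some index at every integer vector $q'$ with $p\le q'\le b$. Indeed, $w(i,q',\emptyset)\le z$ is free. On the other hand, $w(i,q',A_i)\ge u^i$: for $k\in A_i$ its $k$th coordinate is at least $z_k+1$, while for $k\notin A_i$ we have $k\ne i$ and $p_k\ge r_{ik}$. Adding the elements of $A_i$ to $E$ one at a time therefore gives a step from a free vector to a non-free one.

Define a continuous map $x:\Delta\to\mathbf R^D$ by

$$x_j(\lambda)=p_j+(b_j-p_j)\frac{\lambda_j}{\max_k\lambda_k}\quad(j\in J),\qquad x_j(\lambda)=\ell\quad(j\notin J).$$

Let $C_{ij}$ consist of all $\lambda$ with $\lambda_j=0$, together with all $\lambda$ such that $q'\le x(\lambda)\le q'+\mathbf 1$ for some $q'$ at which $i$ fixes $j$. This is a finite union of closed sets. Taking $q'=\lfloor x(\lambda)\rfloor$ shows that $\bigcup_jC_{ij}=\Delta$.

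Corollary 1 gives a permutation $\pi$ and a point $\lambda\in\bigcap_iC_{i,\pi(i)}$. Put $q=\lfloor x(\lambda)\rfloor$ and $i(j)=\pi^{-1}(j)$. Property (a) holds for an index maximizing $\lambda_j$. If $q_j>p_j$, then $\lambda_j>0$. Hence $i(j)$ fixes $j$ at some $q'$ with $q'\le x(\lambda)\le q'+\mathbf 1$, and (b) follows. □

### 3.3. *The upper bound*

**Theorem 3.** Let $U\subseteq\{0,\dots,2^\ell-1\}^D$ have $M\ge1$ elements, where $\ell\ge1$. For every $0\le\theta\le1$, the number of corners of $U$ is

$$\lesssim\ \ell^{D^3}\,2^{D\ell\theta^2}M^{D(1-\theta)^2}.$$

*Proof.* For each corner $z$, fix its blockers. Start from $p=0$, and repeatedly replace $p$ by a vector $q$ given by Proposition 4. By (a), each stage reduces the number of pairs $(i,j)$ with $p_j<r_{ij}$. Thus all digits are read in at most $D^2$ stages.

We define the *type* of $z$ to be the following record:

1. the matrix $(r_{ij})$;
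2. the vector $q$ of each stage;
3. for each stage and each $j$ with $q_j>p_j$, the index $i(j)$, the vector $q-q'\in\{0,1\}^D$, a witness $E$, and the $q_j$th digit of $z_j$.

There are at most $(\ell+1)^{D^2}$ matrices. Given the matrix and the earlier stages, (a) leaves at most $D(\ell+1)^{D-1}$ choices for $q$. The third item has a number of values bounded in terms of $D$. So the number of types is $\lesssim\ell^{D^2+D^2(D-1)}=\ell^{D^3}$.

Fix a type which occurs, and choose $z$ uniformly among the corners of that type. Everything in the record is now constant, and so are the sets $A_i$ of every stage.

Consider one stage. Let $W$ be the digits read before it. Let $Y_j$ be the digits of $z_j$ in positions $p_j+1,\dots,q_j$. Put $v_j=q_j-p_j$ and $V=\{j:v_j>0\}$. For $j\notin V$, the string $Y_j$ is empty.

Let $j\in V$, let $i=i(j)$, and put $R_j=A_i\cap V$. Then $j\in R_j$. We claim that $W$ and $Y_{R_j\setminus\{j\}}$ determine $Y_j$. Take the recorded $q'$ and $E$. Since $q'\le q$, the given variables determine all coordinates of $w(i,q',E)$ except the $j$th. Free vectors are closed under decreasing a coordinate, and $E$ is a witness. Hence the missing coordinate $[z_j]_{q'_j}$ is the largest multiple of $2^{\ell-q'_j}$ which makes this vector free. This determines the first $q'_j\ge q_j-1$ digits of $z_j$. The $q_j$th digit is recorded in the type, so the claim holds.

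The indices $i(j)$ are distinct. Therefore Proposition 2 gives

$$H(Y_V\mid W)\le\theta^2\sum_{j=1}^D(q_j-p_j)+(1-\theta)^2\sum_{i=1}^DH(Y_{A_i}\mid W).\tag{3}$$

We sum (3) over the stages. The left-hand sides add up to $H(z)$, and the first terms on the right add up to $\theta^2D\ell$.

For the remaining terms, fix $i$, and write $T_s$ and $W_s$ for $Y_{A_i}$ and $W$ at stage $s$. Since $W_s$ determines $T_1,\dots,T_{s-1}$,

$$\sum_sH(T_s\mid W_s)\le\sum_sH(T_s\mid T_1,\dots,T_{s-1})=H(T_1,T_2,\dots).$$

By (2), every digit of $z_j$ which occurs in some $T_s$ is among its first $r_{ij}$ digits. By Proposition 3, the whole sequence $(T_s)$ is thus a function of $u^i\in U$, and its entropy is at most $\log M$. We obtain

$$H(z)\le\theta^2D\ell+(1-\theta)^2D\log M .$$

The type contains exactly $2^{H(z)}$ corners. Multiplying by the number of types proves the theorem. □

Our main result follows.

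**Theorem 4.** Let $n,m,d\ge2$ and $\mu=\log m/\log n$. Then

$$F_d(n,m)\lesssim n^{2d\mu/(\mu+1)}(\log n)^{8d^3}.$$

*Proof.* Apply Theorem 3 to the set in Proposition 1, with $D=2d$ and $\ell=\lceil\log(n+1)\rceil$. Here $2^\ell\le2n$ and $M\lesssim m=n^\mu$. The choice $\theta=\mu/(\mu+1)$ gives $\theta^2+\mu(1-\theta)^2=\mu/(\mu+1)$. □

For very large $m$, an elementary argument gives a better estimate.

**Proposition 5.** For every $m$, we have $F_d(n,m)\le n^{2d-2}$.

*Proof.* For each subclass $X$, list samples of $X$ attaining its minimum and its maximum on each of the first $d-1$ axes. Suppose that $X$ and $X'$ have the same list. Then $\mathrm{Rect}(X)=Q\times I$ and $\mathrm{Rect}(X')=Q\times I'$ for one box $Q\subseteq\mathbf R^{d-1}$. The intervals $I$ and $I'$ meet, because $X$ and $X'$ share a sample. Hence $\mathrm{Rect}(X\cup X')=Q\times(I\cup I')$ avoids $S^-$, and maximality gives $X=X'$. There are at most $n^{2d-2}$ lists. □

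### 3.4. *Large subclass families*

The known construction of many maximal empty boxes divides the $2d$ coordinate directions into pairs and places a staircase on each pair (see [5]). We use larger groups, and add positive samples which distinguish the boxes.

**Theorem 5.** Let $2d=k_1+\dots+k_t$ with integers $1\le k_g\le d$. Then

$$F_d(n,m)\gtrsim\prod_{g=1}^t\min\{m,\ n^{k_g-1}\}.$$

*Proof.* Let $f_1,\dots,f_{2d}$ be the directions $e_1,\dots,e_d,-e_1,\dots,-e_d$. Split their indices into consecutive groups $G_g$ of sizes $k_g$. No group contains two opposite directions. For a positive integer $r_g$, give group $g$ the following samples:

- positive samples $hf_j$, where $j\in G_g$ and the *height* $h$ belongs to $\{1,\dots,r_g\}$;
- negative samples $\sum_{j\in G_g}h_jf_j$, where $h_j\in\mathbf N$ and $\sum_jh_j=r_g+1$.

For $X\subseteq S^+$, let $z_j$ be the greatest height of $X$ on ray $j$, or 0 if $X$ has no sample there. We claim that $X$ is exclusive if and only if

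$$\sum_{j\in G_g}z_j\le r_g\qquad\text{for every } g.\tag{4}$$

If $X$ lies on one ray, both conditions hold. Otherwise $\mathrm{Rect}(X)=\prod_a[-z_{d+a},z_a]$. This box contains $\sum_{j\in G_g}h_jf_j$ exactly when $h_j\le z_j$ for all $j\in G_g$, which proves the claim.

The subclasses therefore correspond to the vectors $z\in\mathbf N^{2d}$ with equality throughout (4), and

$$|\Omega|=\prod_g\binom{r_g+k_g-1}{k_g-1}\ge\prod_gr_g^{k_g-1}.$$

If $\min\{n,m\}<(6d^2)^d$, the asserted lower bound is bounded in terms of $d$ and is trivial. Otherwise take

$$r_g=\bigl\lfloor\min\{n,\ m^{1/(k_g-1)}\}/(6d)\bigr\rfloor\ge d,$$

where the minimum means $n$ if $k_g=1$. There are $\sum_gk_gr_g\le n$ positive samples. Each of the at most $2d$ groups has at most $(3r_g)^{k_g-1}\le m/(2d)$ negative samples. Finally, $r_g^{k_g-1}\asymp\min\{m,n^{k_g-1}\}$. □

In the plane, $k_1=k_2=2$ and $r_1=r_2=6$ give 49 subclasses on 24 positive samples. No planar family larger than $2n$ had been found in [1].

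**Corollary 2.**

(a) For every integer $k$ with $2\le k\le d$,

$$n^{2d-\lceil2d/k\rceil}\ \lesssim\ F_d(n,n^{k-1})\ \lesssim\ n^{2d-2d/k}(\log n)^{8d^3}.$$

In particular, the exponent in Theorem 4 is optimal when $k=\mu+1$ divides $2d$.

(b) $F_d(n,m)\asymp m^d$ for $m\le n$, and $F_d(n,m)\asymp n^{2d-2}$ for $m\ge n^{d-1}$.

(c) If $m\le n^\mu$ for a fixed $\mu<d-1$, then $F_d(n,m)=o(n^{2d-2})$.

*Proof.* For (a), use Theorem 4, and Theorem 5 with $\lceil2d/k\rceil$ groups of size at most $k$. The upper bounds in (b) follow from Theorem 1 and Propositions 1 and 5. The lower bounds use $d$ groups of size 2 and two groups of size $d$, respectively. Part (c) follows from Theorem 4, because $2d\mu/(\mu+1)<2d-2$ for $\mu<d-1$. □

### 3.5. *Two and three features*

Corollary 2(b) gives $F_2(n,m)\asymp\min\{n,m\}^2$. For $d=3$, the exponent turns out to remain constant on the whole range $n\le m\le n^{3/2}$.

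**Theorem 6.**

$$\min\{m^3,\ n^3+m^2,\ n^4\}\lesssim F_3(n,m)\lesssim\min\{m^3,\ n^3\log^3n+m^2,\ n^4\}.$$

*Proof.* Theorem 5 gives the lower bounds $\min\{m,n\}^3$ and $\min\{m,n^2\}^2$. Their maximum has the stated order. Since the upper bounds $m^3$ and $n^4$ are already established, it remains to prove $|\Omega|\lesssim n^3\log^3n+m^2$.

We count the corners $z$ in Proposition 1 for which $B(z)$ is nonempty. An interval of positive integers has a unique element divisible by the highest power of 2; call it the *centre*. Let $o_a$ be the centre of $[n-z_{a+3},1+z_a]$, and let $L_a=L_{a+3}$ be the highest power of 2 dividing $o_a$. This interval contains neither $o_a-L_a$ nor $o_a+L_a$. With $\omega_a=o_a-1$ and $\omega_{a+3}=n-o_a$, we get

$$\omega_j\le z_j<\omega_j+L_j\qquad(1\le j\le6).\tag{5}$$

Call $\{j:u_j>\omega_j\}$ the *support* of $u\in U$. Since $u_a+u_{a+3}\le n$, the support contains at most one member of each pair $\{a,a+3\}$. Choose blockers as in (1); the support of $u^i$ contains $i$. Draw an arc $i\to j$ whenever $j\ne i$ is in the support of $u^i$. A vertex has no arc into its own pair and at most one arc into each other pair.

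Given $o=(o_1,o_2,o_3)$ and this directed graph, $z_i$ is determined by the values $z_j$ with $i\to j$. To see this, put these values in their coordinates and put $\omega_k$ in every other coordinate $k\ne i$. By (1) and (5), $z_i$ is the largest $i$th coordinate which makes the resulting vector free.

Call a set $T$ of three vertices *good* if it spans no directed cycle and $\prod_{j\in T}L_j\ge L_1L_2L_3$. There are two cases.

*Case 1: a good set $T$ exists.* Given $o$, the graph and $T$, the three coordinates outside $T$ determine those in $T$ one after another. By (5), they have at most $L_1L_2L_3$ possible values. At most $n/L$ values of $o_a$ have $L_a=L$. So the number of corners in this case is

$$\lesssim\sum_oL_1L_2L_3\le\bigl(n(1+\log n)\bigr)^3 .$$

*Case 2: no good set exists.* Let $\{\alpha,\alpha'\}$ be a pair with the largest $L_a$. For each of the other four vertices $\nu$, the set $\{\alpha,\alpha',\nu\}$ must span a cycle, so $\nu$ forms a 2-cycle with $\alpha$ or $\alpha'$. We can therefore name the other pairs $\{\beta,\beta'\}$ and $\{\gamma,\gamma'\}$ so that $\alpha$ forms 2-cycles with $\beta,\gamma$, and $\alpha'$ with $\beta',\gamma'$.

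There is then no arc between $\alpha'$ and $\{\beta,\gamma\}$. Since $\{\alpha',\beta,\gamma\}$ is not good, $\beta$ and $\gamma$ form a 2-cycle. Likewise, $\beta'$ and $\gamma'$ do. Hence the three blockers indexed by $G=\{\alpha,\beta,\gamma\}$ have support $G$, and the other three have the complementary support $G'$.

Let $U(o,G)$ be the set of $u\in U$ with support $G$ and with $u_j\le\omega_j+L_j$ for $j\in G$. The restriction of $z$ to $G$ is a corner of the projection of $U(o,G)$ to $\mathbf N^G$. It is free because $u_j\le\omega_j\le z_j$ for $u\in U(o,G)$ and $j\notin G$. It is maximal because the three blockers belong to $U(o,G)$. The same holds for $G'$. By Theorem 1 with $D=3$, the number of corners in this case is

$$\lesssim\sum_G\sum_o|U(o,G)|\,|U(o,G')|.$$

For fixed $G$, a pair $(u,u')\in U(o,G)\times U(o,G')$ determines $o$. Indeed, if $a\in G$, the interval $[n+1-u'_{a+3},u_a]$ contains $o_a$ and lies strictly between $o_a-L_a$ and $o_a+L_a$. Thus $o_a$ is its centre. If $a\in G'$, exchange $u$ and $u'$. The last sum is therefore at most $8|U|^2\lesssim m^2$. □

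## 4. PERFORMANCE OF THE RANDOMIZED ALGORITHM

One iteration of the randomized subclass method [1] scans $S^+$ in a uniformly random order and keeps each sample whose addition preserves exclusiveness. The result is a subclass. Let $P$ be its distribution, and let $\Theta$ be the set of subclasses found in $s$ independent iterations. The PAC criterion is

$$\Pr\{P(\Omega\setminus\Theta)\ge\varepsilon\}\le\delta .$$

Theorem 3 of [1] states that $s\ge\varepsilon^{-1}(|\Omega|\ln2+\ln(1/\delta))$ is sufficient. Substituting the bounds of Section 3 gives the following.

**Corollary 3.** There is a constant $C_d$ such that, for $m=n^\mu$, the PAC criterion holds whenever

$$s\ge\frac1\varepsilon\Bigl(C_d\min\bigl\{m^d,\ n^{2d\mu/(\mu+1)}(\log n)^{8d^3},\ n^{2d-2}\bigr\}+\ln\frac1\delta\Bigr).$$

A large family does not by itself force many iterations, since $P$ could be concentrated on a few subclasses. This does not happen for our examples.

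**Theorem 7.** Let $\varepsilon_d=(ed)^{-2d}/2$. Consider an instance from the proof of Theorem 5 with $r_g\ge k_g$ for all $g$. If $s\le\varepsilon_d\prod_gr_g^{k_g-1}$, then $P(\Omega\setminus\Theta)\ge\varepsilon_d$ in every run of the algorithm.

*Proof.* By (4), an iteration acts independently on the groups. Consider one group, with parameters $k$ and $r$. Let $\mathcal E$ be the event that its first $k$ samples lie on different rays and that their heights $h=(h_j)$ have sum at most $r$. There are $\binom rk$ such vectors $h$, each occurring with probability $1/\binom{kr}k$. Hence

$$\Pr(\mathcal E)=\binom rk\Big/\binom{kr}k\ge\frac{(r/k)^k}{(er)^k}\ge(ed)^{-k}.$$

Condition on one such $h$, and put $\sigma=r-\sum_jh_j$. The first $k$ samples are kept. A later sample on ray $j$ can change the greatest heights only if its own height lies in $\{h_j+1,\dots,h_j+\sigma\}$. These $k\sigma$ samples arrive in a uniformly random order, and (4) says that the increments over $h$ must have sum at most $\sigma$. The final vector of greatest heights is therefore $h+\xi$, where the distribution $Q_\sigma$ of $\xi$ depends only on $\sigma$.

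For any vector $z$, the probability that $\mathcal E$ occurs and the final vector is $z$ equals

$$\binom{kr}k^{-1}\sum_{\sigma=0}^{r-k}\ \sum_{h:\ \sum_jh_j=r-\sigma}Q_\sigma(z-h)\ \le\ r\Big/\binom{kr}k\ \le\ r^{1-k}.$$

Thus the event that $\mathcal E$ occurs in every group has probability at least $(ed)^{-2d}=2\varepsilon_d$. Any single subclass accounts for at most $\prod_gr_g^{1-k_g}$ of this probability. Since $|\Theta|\le s$,

$$P(\Omega\setminus\Theta)\ge2\varepsilon_d-s\prod_gr_g^{1-k_g}\ge\varepsilon_d .\qquad\square$$

Consequently, for fixed $0<\varepsilon\le\varepsilon_d$ and $0<\delta<1$, the estimates of Corollary 2 and Theorem 6 also hold for the worst-case number of iterations needed to meet the PAC criterion. The constants then depend on $\varepsilon$ and $\delta$ as well.

## 5. CONCLUSIONS

We bounded the number of subclasses by $n^{2d\mu/(\mu+1)}$, up to a polylogarithmic factor, for $m=n^\mu$. The exponent is optimal whenever $\mu+1$ is a divisor of $2d$ between $2$ and $d$. With no restriction on $m$, the number of subclasses and the number of iterations of the randomized method both have worst-case order $n^{2d-2}$. Reaching this order requires $n^{d-1-o(1)}$ negative samples.

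These results concern fixed $d$, and we have not optimized the constants or the powers of the logarithm. For $d\ge4$, the exact exponent remains open at the other values of $\mu$ between $1$ and $d-1$. Theorem 6 shows that, between the optimal points, the true exponent can be smaller than the one in Theorem 4.
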